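# Sharp condition number bounds for two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known condition number bounds for the GDSW and RGDSW overlapping Schwarz preconditioners are products of the overlap factor $H/\delta$ and logarithms. It is shown that, for the Poisson problem in the plane, the product can be replaced by a sum. For $\mathbb P_k$ and $\mathbb Q_k$ elements on quasi-uniform meshes, and for simply connected John subdomains of comparable size with boundaries of controlled length, the condition number is at most $C(H/\delta+\log(Hk^2/h))$. For uniform decompositions into squares, matching upper and lower bounds determine its order in all parameters. If no subdomain edge is short, the GDSW bound persists under arbitrary coefficient jumps between subdomains, whereas RGDSW can lose a further logarithm. The results extend, with constants independent of $k$, to virtual elements with the d-recipe stabilization on triangles and with the dofi-dofi stabilization on convex polygons whose angles stay away from $\pi$.

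**Key words.** domain decomposition, overlapping Schwarz, GDSW, RGDSW, lower bounds, high-order finite elements, virtual elements

**MSC codes.** 65N55, 65N30, 65F08

## 1. Introduction

High-order finite element methods (FEM) and virtual element methods (VEM) [3, 5] lead to large, ill-conditioned linear systems, for which two-level overlapping Schwarz methods are standard preconditioners [29]. The Generalized Dryja–Smith–Widlund (GDSW) coarse space [13, 14] and its reduced variant RGDSW [16] need no coarse mesh. They can therefore be used with subdomains produced by a mesh partitioner.

Let $H$, $h$, and $\delta$ denote the subdomain size, mesh size, and overlap. For linear elements, Dohrmann, Klawonn, and Widlund [13] obtained the bound $C(1+H/\delta)(1+\log(H/h))^2$ for John subdomains and arbitrary coefficient jumps. Bounds with one logarithmic factor were given under other assumptions in [14], and for vertex-based coarse spaces in [15, 16]. For constant coefficients, the logarithm disappears if the coarse space is enriched [14] or comes from a coarse mesh [17], and the factor $H/\delta$ is then sharp [8]. Bounds independent of the degree $k$ are known when low-order finite elements form the coarse space [23, 25, 27].

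For GDSW and RGDSW with $\mathbb P_k$ and $\mathbb Q_k$ elements, Bevilacqua, Klawonn, Lanser, and Wasiak [1] recently proved
$$
\kappa(M^{-1}A)\le C\Big(1+\frac H\delta\Big)\Big(1+\log\frac Hh\Big)\Big(1+\log\frac{Hk^2}h\Big).\tag{1.1}
$$
Their subsequent three-dimensional study [2] is computational. For VEM, overlapping Schwarz theory is available at lowest order [10], and an analysis uniform in $k$ is left open in [1]. One obstacle is that the known estimates for the usual stabilizations deteriorate with $k$ [6, 24].

In this work, we consider quasi-uniform meshes and simply connected John subdomains of comparable size, with boundedly many vertices and a length condition on their boundaries. For the Poisson problem and both coarse spaces, we improve (1.1) to
$$
\kappa(M^{-1}A)\le C\Big(\frac H\delta+\log\frac{Hk^2}{h}\Big).\tag{1.2}
$$
To our knowledge, this is new even for $k=1$. We also prove the following.

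- If the interface functions are piecewise linear, $k$ can be deleted from (1.2).
- For uniform decompositions of the unit square and the usual nodal interface functions, the exact order of the condition number is $H/\delta+\min\{\log(Hk^2/h),\,1/(H\delta)\}$.
- If all subdomain edges have length comparable to $H$, then (1.2) holds for GDSW under arbitrary coefficient jumps between subdomains. For RGDSW this is false.
- The same results hold for VEM with the d-recipe stabilization on triangles, and with the dofi-dofi stabilization on convex polygons whose angles stay away from $\pi$.

The usual proof inserts an energy estimate for the coarse interpolant into an inequality on the overlap strip, which multiplies the two losses. We use a uniformly bounded extension of the coarse interface values instead. The logarithm then comes only from its gradient, and $H/\delta$ only from its values. For VEM, the main step is to show that the element energy is equivalent to the $H^{1/2}$-seminorm, uniformly in $k$, once the interior unknowns are eliminated.

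Sections 2 and 3 describe the discretizations and preconditioners. The upper bounds are proved in Section 4, the lower bounds in Section 5, and the VEM stability result in Section 6. Section 7 compares the theory with the experiments in [1].

## 2. Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain, divided into subdomains $\Omega_1,\dots,\Omega_N$, $N\ge2$. We consider the form $\int_\Omega\rho\nabla u\cdot\nabla v\,dx$ on $H^1_0(\Omega)$, where $\rho$ equals a constant $\rho_i>0$ on $\Omega_i$. We fix $\gamma\in(0,1)$, and $c,C$ denote positive constants depending only on $\gamma$ and $\Omega$. We abbreviate $\|v\|_D=\|v\|_{L^2(D)}$ and $|v|_D=\|\nabla v\|_{L^2(D)}$. Elements have *corners* and *sides*, while subdomains have *vertices* and *edges*.

**(A1)** The mesh $\mathcal T_h$ is a conforming partition into polygons of maximal diameter $h$. Each element $K$ is star-shaped with respect to a disk $B(x_K,\gamma h)$, and its sides have length at least $\gamma h$.

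Joining each $x_K$ to the corners of $K$ gives a shape-regular, quasi-uniform triangulation $\mathcal S_h$. Its hat functions are denoted by $\lambda_z$ and its linear interpolation operator by $I_h$. We call $K$ *uniformly convex* if all its interior angles are at most $\pi-\gamma$.

Let $\mathbb B_k(\partial K)$ consist of the continuous functions on $\partial K$ that have degree at most $k$ on each side. Each method below has local spaces $V_h^k(K)$ with trace space $\mathbb B_k(\partial K)$, and local forms $a_K$. We set
$$
V=\{v\in H_0^1(\Omega): v|_K\in V_h^k(K)\ \ \forall K\},\qquad a_h(v)=\sum_K\rho|_K\,a_K(v,v),
$$
and denote the stiffness matrix by $A$.

### 2.1. High-order finite element discretization

On triangles, $V_h^k(K)=\mathbb P_k(K)$. On uniformly convex quadrilaterals, $V_h^k(K)$ is the image of $\mathbb Q_k$ under the bilinear element map. In both cases $a_K(v,v)=|v|_K^2$.

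### 2.2. Virtual element discretization

Here $V_h^k(K)=\{v\in H^1(K): v|_{\partial K}\in\mathbb B_k(\partial K),\ \Delta v\in\mathbb P_{k-2}\}$, with $\mathbb P_{-1}=\{0\}$. The degrees of freedom $\mathrm{dof}_s$ are the values at the $k+1$ Gauss–Lobatto points of each side and the moments $|K|^{-1}\int_Kvq$. The polynomials $q$ run through a basis of $\mathbb P_{k-2}$. It consists either of the scaled monomials centered at the centroid, or of polynomials orthonormal for $|K|^{-1}\int_K$.

Let $\Pi$ be the projector onto $\mathbb P_k$ that is orthogonal with respect to $|\cdot|_K$. It is normalized to preserve the mean over $K$ if $k\ge2$, and the mean over the corners if $k=1$. Then
$$
a_K(v,v)=|\Pi v|_K^2+\sum_sd_s\,\mathrm{dof}_s(v-\Pi v)^2,\qquad d_s\ge1 .
$$
The *dofi-dofi* stabilization [5] has $d_s=1$. The *d-recipe* [24] has $d_s=\max\{1,|\Pi\varphi_s|_K^2\}$, where the $\varphi_s$ are the local basis functions. The enhanced spaces [3] used in [1] have the same degrees of freedom and the same matrix $A$, so they are covered as well.

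### 2.3. Stability on element boundaries

For $g\in\mathbb B_k(\partial K)$, let $|g|_{1/2,K}$ be the minimum of $|v|_K$ over all $v\in H^1(K)$ with trace $g$. The choice of discretization enters our bounds only through the best constants in
$$
\alpha_*|g|_{1/2,K}^2\le\min_{v\in V_h^k(K),\ v|_{\partial K}=g}a_K(v,v)\le\alpha^*|g|^2_{1/2,K}\qquad\forall K,\ \forall g\in\mathbb B_k(\partial K).\tag{2.1}
$$
We put $\alpha=\alpha^*/\alpha_*\ge1$.

**Theorem 2.1.** *Assume (A1).*

(a) *For FEM, $\alpha\le C$.*

(b) *For VEM on triangles, $\alpha\le C$ for all weights $d_s\ge1$, and in particular for the d-recipe.*

(c) *For VEM on uniformly convex polygons, $\alpha\le C\max d_s$. In particular, $\alpha\le C$ for the dofi-dofi stabilization.*

Part (a) is the polynomial extension theorem of Babuška, Craig, Mandel, and Pitkäranta [4, Theorems 7.4 and 7.5]. It states that, on the reference triangle or square, each $g\in\mathbb B_k$ has an extension in $\mathbb P_k$ or $\mathbb Q_k$, respectively, whose $H^1$-norm is at most $C\|g\|_{H^{1/2}}$. Parts (b) and (c) are proved in Section 6.

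## 3. Overlapping Schwarz method with GDSW coarse spaces

Each $\Omega_i$ is a union of elements and a Jordan domain. Let $\Sigma=\bigcup_i\partial\Omega_i$. A *vertex* $\mathcal V$ is a point at which at least three sides contained in $\Sigma$ meet. The components of the rest of $\Sigma$ are the *edges* $\mathcal E$, which are open arcs with two distinct endpoints. Vertices and edges are called *Dirichlet* if they lie on $\partial\Omega$, and *interior* otherwise. With $H=\max_i\operatorname{diam}\Omega_i$, we assume the following.

**(A2)** Each $\Omega_i$ has diameter at least $\gamma H$ and at most $1/\gamma$ vertices. The length of $\partial\Omega_i\cap B(x,r)$ is at most $r/\gamma$ for all $x$ and $r$. Moreover, $\Omega_i$ is a John domain: every $x\in\overline\Omega_i$ can be joined to a fixed center by a curve on which each point $y$ has arc length distance at most $\operatorname{dist}(y,\partial\Omega_i)/\gamma$ from $x$.

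**(A3)** We have $\gamma h\le\delta\le H$. The overlapping subdomain $\Omega_i'$ is a union of elements. It contains all $x\in\Omega$ with $\operatorname{dist}(x,\Omega_i)<\delta$, and none with $\operatorname{dist}(x,\Omega_i)>\delta/\gamma$.

By (A2), each $\Omega_i$ contains a disk of radius $cH$. Hence a disk of radius $CH$ meets only boundedly many subdomains.

Let $V_i\subset V$ consist of the functions vanishing outside $\Omega_i'$. Let the columns of $\Phi$ be a basis of the coarse space $V_0$ defined below. With the restriction matrices $R_i$ of the spaces $V_i$, the preconditioner is
$$
M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i .
$$
The abstract theory [29, Chapter 2] and the bounded overlap give
$$
1\le\lambda_{\max}(M^{-1}A)\le C,\qquad
\frac1{\lambda_{\min}(M^{-1}A)}=\max_{0\neq u\in V}\ \min_{u=\sum_{i=0}^N u_i,\ u_i\in V_i}\frac{\sum_{i=0}^Na_h(u_i)}{a_h(u)}.\tag{3.1}
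$$

### 3.1. GDSW and RGDSW

Fix a *profile* $\ell\in\mathbb P_k$ with $\ell(0)=1$ and $\ell(1)=0$. For a vertex $\mathcal V$, put $\phi_{\mathcal V}=\ell(1-\lambda_{\mathcal V})$. For an edge with endpoints $a,b$, put $\phi_{\mathcal E}=1-\phi_a-\phi_b$ on $\mathcal E$ and $\phi_{\mathcal E}=0$ on $\Sigma\setminus\mathcal E$. These functions sum to one on $\Sigma$.

The GDSW space consists of the $a_h$-minimal extensions in $V$ of the interface functions
$$
\sum_{\mathcal P}c_{\mathcal P}\,\phi_{\mathcal P}|_\Sigma .\tag{3.2}
$$
Here $\mathcal P$ runs through all vertices and edges, and $c_{\mathcal P}=0$ if $\mathcal P$ is Dirichlet. The RGDSW space is the subspace in which $c_{\mathcal E}$ is the average of $c_{\mathcal V}$ over the interior endpoints of $\mathcal E$, or zero if there are none.

### 3.2. Interface functions for high-order discretizations

The usual construction assigns the value 1 to the nodes of $\mathcal P$ and 0 to all other interface nodes. Then $\ell$ is the Lagrange polynomial of the node $0$, for equidistant or Gauss–Lobatto nodes in $[0,1]$. We call these the *nodal profiles*. The energy estimates in [1] use piecewise linear boundary values, which corresponds to the *linear profile* $\ell(t)=1-t$. We allow all three choices and define
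$$
\Lambda=\int_0^1\frac{(1-\ell(t))^2}{t}\,dt,\qquad L=1+\log\frac Hh+\Lambda,\qquad\bar L=1+\log\frac{Hk^2}h .
$$

**Lemma 3.1.** *All three profiles satisfy $|\ell|\le1$ on $[0,1]$ and $\int_0^1t\,\ell'(t)^2dt\le C$. For the linear profile, $\Lambda=1/2$. For the nodal profiles, $c\bar L\le L\le C\bar L$.*

*Proof.* The linear case is immediate. Let $P_k$ be the Legendre polynomial. The Gauss–Lobatto profile is
$$
\ell_k(t)=\frac{2(1-t)P_k'(1-2t)}{k(k+1)}.
$$
The inequalities of Markov and Bernstein give $|\ell_k|\le1$ and $|\ell_k(t)|\le(k+1)^{-1}t^{-1/2}$. For $i\le j$, integrate by parts and use the Gauss–Lobatto rule with $j+1$ points, whose first weight is $1/(j(j+1))$. This gives
$$
\int_0^1t\,\ell_i'\ell_j'\,dt=-\int_0^1\ell_j\,(t\ell_i')'\,dt=\frac{-\ell_i'(0)}{j(j+1)}=\frac{i(i+1)}{2j(j+1)}.\tag{3.3}
$$

The equidistant profile is $\ell(t)=f(kt)$, where $f(\tau)=\prod_{j=1}^k(1-\tau/j)$. Let $s_k=\sum_{j\le k}1/j$. On $[0,1]$, the inequality $1-x\le e^{-x}$ gives $0\le f\le1$ and $|f'(\tau)|\le s_ke^{1-\tau s_k}$. On $[p,p+1]$, $1\le p<k$, the factors $|j-\tau|$ are bounded by the numbers $p,\dots,1,1,\dots,k-p$. There we thus have $|f|\le\binom kp^{-1}$ and $|f'|\le2s_k\binom kp^{-1}$. Consequently,
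$$
\int_0^1t\ell'^2\,dt=\int_0^k\tau f'^2\,d\tau\le\frac{e^2}4+4ks_k^2\sum_{p=1}^{k-1}\binom kp^{-2}\le C+\frac{Cs_k^2}{k}\le C .
$$

Both nodal profiles satisfy $|\ell|\le1/2$ on $[1/k,1]$, so $\Lambda\ge\frac14\log k$. Markov's inequality gives $|1-\ell(t)|\le\min\{2,2k^2t\}$, so $\Lambda\le2+8\log k$. ∎

## 4. Condition number bound for GDSW and RGDSW

**Theorem 4.1.** *Assume (A1)–(A3).*

(a) *If $\rho\equiv1$, then GDSW and RGDSW satisfy*
$$
\kappa(M^{-1}A)\le C\alpha\Big(\frac H\delta+\min\Big\{L,\frac1{H\delta}\Big\}\Big).
$$

(b) *If all edges, including the Dirichlet edges, have length at least $\gamma H$, then GDSW satisfies, for arbitrary $\rho_i>0$,*
$$
\kappa(M^{-1}A)\le C\alpha\Big(\frac H\delta+\bar L\Big).
$$

(c) *For arbitrary $\rho_i>0$ and arbitrary edge lengths, both methods satisfy $\kappa(M^{-1}A)\le C\alpha\bar L\,(H/\delta+L)$.*

Since $H/\delta\ge1$ and $L\le C\bar L$, Theorems 2.1 and 4.1 imply (1.2). With the linear profile, $L$ is independent of $k$.

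### 4.1. Auxiliary results

We work in the space
$$
X=\{v\in H_0^1(\Omega): v|_{\partial K}\in\mathbb B_k(\partial K)\ \ \forall K\}.
$$
For $u\in V$, let $\hat u\in X$ be harmonic in each element and equal to $u$ on all sides. For $v\in X$, let $\mathcal Hv\in V$ equal $v$ on all sides and minimize $a_K$ in each element. Note that $\mathcal Hv$ depends only on the side values. By (2.1),
$$
\alpha_*\sum_j\rho_j|\hat u|_{\Omega_j}^2\le a_h(u),\qquad
a_h(\mathcal Hv)\le\alpha^*\sum_K\rho|_K\,|v|^2_{1/2,K}\le\alpha^*\sum_j\rho_j|v|^2_{\Omega_j}.\tag{4.1}
$$

Let $\bar v_j$ be the mean of $v$ over $\Omega_j$. On John domains, the potential estimate
$$
|v(x)-\bar v_j|\le C\int_{\Omega_j}\frac{|\nabla v(y)|}{|x-y|}\,dy\tag{4.2}
$$
holds with a constant depending only on the John constant [20, 26]. For Lipschitz functions $v$, it holds at every $x\in\overline\Omega_j$ by continuity. We define the strip
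$$
S_j=\{x\in\Omega_j:\operatorname{dist}(x,\partial\Omega_j)\le\delta+h\}.
$$

**Lemma 4.2.** *We have $|S_j|\le C\delta H$ and, for $v\in H^1(\Omega_j)$,*
$$
\|v-\bar v_j\|^2_{\partial\Omega_j}\le CH|v|^2_{\Omega_j},\qquad\|v-\bar v_j\|_{S_j}^2\le C\delta H|v|_{\Omega_j}^2 .
$$

*Proof.* By density, we may take $v$ Lipschitz. Let $\mu$ be a measure on $\overline\Omega_j$ with $\mu(B(x,r))\le\beta r$ for all $x,r$. A sum over dyadic annuli gives $\int|x-y|^{-1/2}d\mu(x)\le C\beta H^{1/2}$. By (4.2) and the Cauchy–Schwarz inequality,
$$
|v(x)-\bar v_j|^2\le CH^{1/2}\int_{\Omega_j}|\nabla v(y)|^2\,|x-y|^{-1/2}dy .
$$
Hence $\int|v-\bar v_j|^2d\mu\le C\beta H|v|^2_{\Omega_j}$. For arc length on $\partial\Omega_j$, we can take $\beta=1/\gamma$.

It remains to show that $|S_j\cap B(x,r)|\le C\sigma r$, where $\sigma=\delta+h\le C\delta$. This is clear for $r\le\sigma$. Otherwise, take a maximal $\sigma$-separated subset of $\partial\Omega_j\cap B(x,2r)$. The disks of radius $\sigma/2$ around its points are disjoint, and each contains a part of $\partial\Omega_j$ of length at least $c\sigma$. By (A2), there are at most $Cr/\sigma$ such points. The disks of radius $2\sigma$ around them cover $S_j\cap B(x,r)$. ∎

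We identify each side affinely with $[-1,1]$ and denote the Chebyshev polynomials by $T_p$.

**Lemma 4.3.** *If $v\in H^1(K)$ has the polynomial trace $\sum_pb_pT_p$ on a side $e$, then $\sum_pp\,b_p^2\le C|v|_K^2$.*

*Proof.* By a similarity transformation, assume $e=[-1,1]\subset\mathbb C$. By (A1), we can extend $v$ to the plane so that it is constant near infinity and has Dirichlet integral at most $C|v|_K^2$. The map $\zeta\mapsto(\zeta+\zeta^{-1})/2$ is conformal from the punctured unit disk onto $\mathbb C\setminus e$. The pullback of $v$ has the same Dirichlet integral and the boundary values $\sum b_p\cos p\varphi$. By Dirichlet's principle, this integral is at least $\pi\sum p\,b_p^2$. ∎

### 4.2. Discrete Sobolev inequality

For finite elements, the next inequality is well known [1, 4]. We need a version that assumes nothing about the function inside the elements.

**Lemma 4.4.** *For $v\in X$ and each vertex $\mathcal V\in\partial\Omega_j$, we have $|v(\mathcal V)-\bar v_j|^2\le C\bar L|v|^2_{\Omega_j}$.*

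*Proof.* Choose an element $K\subset\Omega_j$ and a side $e$ of $K$ ending at $\mathcal V$. By Lemma 4.3, the oscillation of $v$ on $e$ is at most
$$
2\sum_{p=1}^k|b_p|\le C(1+\log k)^{1/2}|v|_K .
$$
By the trace and Poincaré inequalities, the means of $v$ over $e$ and $K$ differ by at most $C|v|_K$. Averaging (4.2) over $K$ shows that the latter mean differs from $\bar v_j$ by at most
$$
C\int_{\Omega_j}\frac{|\nabla v(y)|}{h+|y-\mathcal V|}\,dy\le C\Big(1+\log\frac Hh\Big)^{1/2}|v|_{\Omega_j}.\qquad∎
$$

### 4.3. Degree reduction on element sides

Stable degree reduction is the standard tool for high-order Schwarz methods [18, 25]. Here it is needed only on the sides. For $q=\sum_{p\le k+1}b_pT_p$, put
$$
Jq=q-b_{k+1}(T_{k+1}-T_{k-1}).
$$
The linear map $J$ projects onto $\mathbb P_k$, preserves the endpoint values, and does not depend on the orientation of the side.

**Lemma 4.5.** *If $v\in H^1(K)$ has its trace in $\mathbb B_{k+1}(\partial K)$, then $|Jv|_{1/2,K}\le C|v|_K$.*

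*Proof.* Scale to $h=1$. The function $b=T_{k+1}-T_{k-1}$ satisfies $b(\cos\varphi)=-2\sin\varphi\sin k\varphi$. Thus $|b|\le2$ and $|b'|\le4k$. Its extension by zero from one side to $\partial K$ satisfies
$$
|b|^2_{1/2,K}\le C\|b\|_{L^2(\partial K)}\|b\|_{H^1(\partial K)}\le Ck.
$$
By Lemma 4.3, $k\,b_{k+1}^2\le C|v|_K^2$ on each of the boundedly many sides. ∎

### 4.4. Edge lemma

For $k=1$, the energy bound below is due to Klawonn, Rheinbach, and Widlund [21]. We give a direct proof that also yields a uniform bound and accounts for the profile.

**Lemma 4.6.** *For each vertex or edge $\mathcal P\subset\partial\Omega_j$, there is a continuous function $\vartheta_{\mathcal P}$ on $\overline\Omega_j$ that is piecewise of degree $k$ on $\mathcal S_h$, equals $\phi_{\mathcal P}$ on $\partial\Omega_j$, and satisfies*
$$
|\vartheta_{\mathcal V}|^2_{\Omega_j}+h^{-2}\|\vartheta_{\mathcal V}\|^2_{\Omega_j}\le C,\qquad
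|\vartheta_{\mathcal E}|_{\Omega_j}^2\le CL,\qquad\|\vartheta_{\mathcal E}\|_{L^\infty(\Omega_j)}\le C .
$$

*Proof.* If $\tau\in\mathcal S_h$ has the corner $a$, then
$$
\int_\tau F(1-\lambda_a)\,dx=2|\tau|\int_0^1F(t)\,t\,dt.\tag{4.3}
$$
By Lemma 3.1, we can therefore take $\vartheta_{\mathcal V}=\ell(1-\lambda_{\mathcal V})$.

Let $\mathcal E$ have the endpoints $a,b$, and put $\mathcal F=\partial\Omega_j\setminus\mathcal E$. Let $d_{\mathcal E}$ and $d_{\mathcal F}$ be the distances to $\overline{\mathcal E}$ and $\mathcal F$, measured along paths in $\overline\Omega_j$. With $r(x)=\min\{|x-a|,|x-b|\}$, we claim that
$$
r\le C(d_{\mathcal E}+d_{\mathcal F}).\tag{4.4}
$$
Indeed, there is a path from $\overline{\mathcal E}$ through $x$ to $\mathcal F$ of length $s=d_{\mathcal E}(x)+d_{\mathcal F}(x)$. The John curves starting at $a$ and $b$ together join $a$ to $b$. In a closed Jordan domain, these two paths must have a common point $y$. Then $r(y)\le\operatorname{dist}(y,\partial\Omega_j)/\gamma\le s/\gamma$, and hence $r(x)\le s+s/\gamma$.

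Choose $c_0\ge c$ such that $|\nabla\lambda_z|\le1/(c_0h)$ for all $z$, and set
$$
f=\frac{d_{\mathcal F}}{\max\{d_{\mathcal E}+d_{\mathcal F},\,c_0h\}} .
$$
Then $0\le f\le1$, and $f=0$ on $\mathcal F$. At a mesh corner $z\in\mathcal E$, we have $d_{\mathcal F}(z)\ge c_0h$, because $\lambda_z$ vanishes on $\mathcal F$. Thus $f(z)=1$, and $I_hf=1-\lambda_a-\lambda_b$ on $\mathcal E$. By (4.4), both $|\nabla f|$ and $|\nabla I_hf|$ are bounded by $C/(h+r)$. It follows that $|I_hf|^2_{\Omega_j}\le C(1+\log(H/h))$.

It remains to correct the profile. Let $[a,z]$ be the first side of $\mathcal E$, and let $\tau\subset\Omega_j$ be the adjacent triangle of $\mathcal S_h$. With $t=1-\lambda_a$ and $\beta(t)=1-t-\ell(t)$, define
$$
\eta_a=\frac{\lambda_z}{t}\,\beta(t)\quad\text{on }\tau,\qquad\eta_a=0\quad\text{elsewhere}.
$$
Since $\beta(0)=\beta(1)=0$, this is a polynomial of degree at most $k$ on $\tau$. It equals $\lambda_a-\phi_a$ on $[a,z]$ and vanishes on the rest of $\partial\tau$. We have $0\le\lambda_z/t\le1$ and $|\nabla(\lambda_z/t)|\le C/(ht)$. Hence $|\eta_a|\le2$ and, by (4.3),
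$$
|\eta_a|_\tau^2\le C\int_0^1\big(t\beta'^2+\beta^2/t\big)\,dt\le C(1+\Lambda).
$$
Define $\eta_b$ likewise, and take $\vartheta_{\mathcal E}=I_hf+\eta_a+\eta_b$. ∎

### 4.5. Proof of the condition number bound

Fix $u\in V$. By (3.1), it suffices to construct a stable decomposition of $u$.

*Step 1: any extension of the coarse values can be used.* Let $u_0\in V_0$, and let $\tilde u_0\in X$ be any function equal to $u_0$ on $\Sigma$. Put $w=\hat u-\tilde u_0$. We claim that there are $u_i\in V_i$ with $u=\sum_{i=0}^Nu_i$ and
$$
\sum_{i=0}^Na_h(u_i)\le Ca_h(u)+C\alpha^*\sum_j\rho_j\Big(|\hat u|^2_{\Omega_j}+|\tilde u_0|^2_{\Omega_j}+\delta^{-2}\|w\|^2_{S_j}\Big).\tag{4.5}
$$
By minimality, $a_h(u_0)\le a_h(\mathcal H\tilde u_0)$, so (4.1) bounds the coarse term.

Let $\psi_i=(1-\operatorname{dist}(\cdot,\Omega_i)/\delta)_+$ and $\chi_i=I_h(\psi_i/\sum_l\psi_l)$. The $\chi_i$ are nonnegative, sum to one, and vanish outside $\Omega_i'$. On $\Omega_j$, only boundedly many are nonzero. Their gradients are bounded by $C/\delta$ and vanish in $\Omega_j\setminus S_j$.

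On each side, $\chi_iw$ has degree at most $k+1$. We can thus define $u_i'=\mathcal HJ(\chi_iw)\in V_i$. By (4.1) and Lemma 4.5,
$$
\sum_{i=1}^Na_h(u_i')\le C\alpha^*\sum_j\rho_j\sum_i|\chi_iw|^2_{\Omega_j}\le C\alpha^*\sum_j\rho_j\big(|w|^2_{\Omega_j}+\delta^{-2}\|w\|_{S_j}^2\big).
$$
On all sides, $\sum_iu_i'=Jw=w$. Therefore $v=u-u_0-\sum_iu_i'$ vanishes on $\Sigma$, and its restrictions $v_i$ to the $\Omega_i$ belong to $V_i$. By the bounded overlap,
$$
\sum_ia_h(v_i)=a_h(v)\le C\Big(a_h(u)+a_h(u_0)+\sum_ia_h(u_i')\Big).
$$
Taking $u_i=u_i'+v_i$ proves (4.5).

*Step 2: a bounded extension.* Let $u_0$ have the coefficients $c_{\mathcal P}$ in (3.2), and let $m_j$ be the mean of $\hat u$ over $\Omega_j$. Define
$$
\tilde u_0=m_j+\sum_{\mathcal P\subset\partial\Omega_j}(c_{\mathcal P}-m_j)\vartheta_{\mathcal P}\qquad\text{on }\Omega_j .
$$
Since the $\phi_{\mathcal P}$ sum to one, $\tilde u_0=u_0$ on $\Sigma$, and $\tilde u_0\in X$. Lemmas 4.2 and 4.6 give
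$$
\delta^{-2}\|\hat u-m_j\|^2_{S_j}\le C\frac H\delta|\hat u|^2_{\Omega_j},\qquad
\delta^{-2}\|\vartheta_{\mathcal V}\|_{S_j}^2\le C,\qquad
\delta^{-2}\|\vartheta_{\mathcal E}\|^2_{S_j}\le C\frac H\delta .
$$
The bracket in (4.5) is therefore at most
$$
C\Big(\frac H\delta|\hat u|^2_{\Omega_j}+\sum_{\mathcal V\in\partial\Omega_j}|c_{\mathcal V}-m_j|^2+\Big(\frac H\delta+L\Big)\sum_{\mathcal E\subset\partial\Omega_j}|c_{\mathcal E}-m_j|^2\Big).\tag{4.6}
$$

*Step 3: choice of the coefficients.* In each case, the result follows from (4.1), (4.5), and (4.6).

(a) For an interior vertex, let $c_{\mathcal V}=m_i$ for some $i$ with $\mathcal V\in\partial\Omega_i$. Determine the $c_{\mathcal E}$ by the RGDSW rule, so that $u_0$ lies in both coarse spaces. Extend $\hat u$ by zero, and let $B_j$ be a disk of radius $3H$ centered in $\Omega_j$.

Poincaré's inequality on $B_j$ gives $|m_i-m_j|\le C|\hat u|_{B_j}$ whenever $\Omega_i$ touches $\Omega_j$. If $\Omega_j$ touches $\partial\Omega$, then $|B_j\setminus\Omega|\ge cH^2$, so also $|m_j|\le C|\hat u|_{B_j}$. Thus $|c_{\mathcal P}-m_j|\le C|\hat u|_{B_j}$ for all $\mathcal P\subset\partial\Omega_j$. The $B_j$ have bounded overlap, and we obtain $\kappa\le C\alpha(H/\delta+L)$.

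Alternatively, take $u_0=\tilde u_0=0$ in (4.5). Lemma 4.2 gives $\|\hat u\|_{S_j}^2\le C\delta H(|\hat u|^2_{\Omega_j}+m_j^2)$. Friedrichs' inequality gives $\sum_jm_j^2\le CH^{-2}|\hat u|^2_\Omega$. Hence $\kappa\le C\alpha(H/\delta+1/(H\delta))$.

(b) As in [1, 13], let $c_{\mathcal V}=u(\mathcal V)$, and let $c_{\mathcal E}$ be the mean of $u$ over $\mathcal E$. Both vanish on Dirichlet components. Lemma 4.4 gives $|c_{\mathcal V}-m_j|^2\le C\bar L|\hat u|^2_{\Omega_j}$. Lemma 4.2 and the length assumption give $|c_{\mathcal E}-m_j|^2\le C|\hat u|_{\Omega_j}^2$.

(c) Let $c_{\mathcal V}=u(\mathcal V)$, and use the RGDSW rule. Each $c_{\mathcal E}$ is then a convex combination of the values of $u$ at the endpoints of $\mathcal E$. Lemma 4.4 gives $|c_{\mathcal P}-m_j|^2\le C\bar L|\hat u|_{\Omega_j}^2$ for all $\mathcal P\subset\partial\Omega_j$. ∎

## 5. Lower bounds for GDSW and RGDSW

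Let $\Omega=(0,1)^2$ be divided into $n\times n$ equal squares, $n\ge2$. Suppose that the mesh divides each of the four segments bounding each square into $m\ge4$ sides of equal length. Then $H=\sqrt2/n$, and $H/h$ is comparable to $m$. We test (3.1) with explicit functions, in the spirit of [8, 9].

**Theorem 5.1.** *Assume (A1)–(A3) and the above setting.*

(a) *If $\rho\equiv1$, then GDSW and RGDSW satisfy*
$$
\kappa(M^{-1}A)\ge\frac c\alpha\Big(\frac H\delta+\min\Big\{L,\frac1{H\delta}\Big\}\Big).
$$

(b) *For all $k$ and $m$, there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\rho$ is a checkerboard with the values $1$ and $\varepsilon$, then RGDSW satisfies $\kappa(M^{-1}A)\ge c\,L\bar L/\alpha$.*

Thus, for bounded $\alpha$, Theorem 4.1(a) is sharp in all parameters. So is Theorem 4.1(b) for nodal profiles and $H\delta\bar L\le1$. For RGDSW, Theorem 4.1(c) is sharp when $H/\delta\le CL$.

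*Proof.* Let $u=\sum_{i=0}^Nu_i$ be any decomposition, and let $c_{\mathcal P}$ be the coefficients of $u_0$. We begin with two general estimates.

For $i\ge1$, the support of $\hat u_i$ meets boundedly many lines of the subdomain grid. The square $\Omega_i$ lies on one side of each line, so $\hat u_i$ vanishes beyond the distance $\delta/\gamma$ on the other side. Integrating perpendicularly to the lines gives $\|u_i\|_\Sigma^2\le C\delta|\hat u_i|^2_\Omega$. Therefore
$$
\|u-u_0\|^2_\Sigma\le\frac{C\delta}{\alpha_*\min\rho}\sum_{i=1}^Na_h(u_i).\tag{5.1}
$$

Next, let $\mathcal E,\mathcal E'$ be adjacent boundary segments of a square $\Omega_j$, with coefficient zero if they lie on $\partial\Omega$. At the distance $r\le1/(2n)$ from their common endpoint, the values of $u_0$ on them differ by $(c_{\mathcal E}-c_{\mathcal E'})(1-\ell(nmr))$. Here $\ell$ is extended by zero beyond $1$. Integrating the angular derivative over quarter circles yields
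$$
|\hat u_0|^2_{\Omega_j}\ge\frac2\pi\Big(\Lambda+\log\frac m2\Big)|c_{\mathcal E}-c_{\mathcal E'}|^2\ge cL\,|c_{\mathcal E}-c_{\mathcal E'}|^2 .\tag{5.2}
$$

(a) Let $x_{\mathcal E}$ be the midpoint of an interior edge, and take $u=\mathcal HI_h(1-2n|x-x_{\mathcal E}|)_+$. Then $a_h(u)\le C\alpha^*$. Parametrize the edge by $t\in[0,1]$. On $[1/4,2/5]$, we have $u=2t$, while $u_0$ is constant. Thus $\|u-u_0\|^2_\Sigma\ge c/n$. By (5.1) and (3.1), $\kappa\ge c\alpha^{-1}H/\delta$. This proves (a) for $n<8$.

Let $n\ge8$, and put $\psi=\min\{1,(8\operatorname{dist}(x,\partial\Omega)-1)_+\}$. The function $u=\mathcal HI_h\psi$ satisfies $a_h(u)\le C\alpha^*$ and equals one on at least $cn^2$ edges. Since $u_0=c_{\mathcal E}$ on the middle half of $\mathcal E$,
$$
cn^2\le\sum_{\mathcal E}c_{\mathcal E}^2+n\|u-u_0\|^2_\Sigma .\tag{5.3}
$$
Applying (5.2) twice compares the coefficients of opposite segments of a square. We sum these differences along rows and columns, starting at $\partial\Omega$. The Cauchy–Schwarz inequality then gives
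$$
\sum_{\mathcal E}c_{\mathcal E}^2\le\frac{Cn^2}{\alpha_*L}\,a_h(u_0).\tag{5.4}
$$
By (5.1), (5.3), and (5.4), $\sum_{i\ge0}a_h(u_i)\ge c\alpha_*\min\{L,n/\delta\}$. Together with the first test function, this proves (a).

(b) Let $n\ge8$, and let $\rho=1$ on the black squares and $\rho=\varepsilon\le1$ on the white ones. We first show that (5.4) remains true for RGDSW.

If a black square $\Omega_j$ does not touch $\partial\Omega$, then (5.2) and the RGDSW rule give $|c_{\mathcal V}-c_{\mathcal V'}|^2\le CL^{-1}|\hat u_0|^2_{\Omega_j}$ for its opposite vertices. If it touches $\partial\Omega$, then each of its interior vertices $\mathcal V$ is joined to $\partial\Omega$ by an edge with $c_{\mathcal E}=c_{\mathcal V}$. In that case (5.2) gives $c_{\mathcal V}^2\le CL^{-1}|\hat u_0|^2_{\Omega_j}$. Every interior vertex is joined to the boundary by a diagonal chain of at most $n$ black squares, and each square lies in at most $2n$ of these chains. Summing and using $\sum c_{\mathcal E}^2\le C\sum c_{\mathcal V}^2$ proves (5.4).

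For each of the four corner points $\mathcal V$ of a black square, we need a piecewise polynomial $\zeta_{\mathcal V}$ of degree $k$ on $\mathcal S_h$. It should equal one at $\mathcal V$, vanish at the other three corner points, and satisfy $|\zeta_{\mathcal V}|\le1$ and $|\zeta_{\mathcal V}|_{\Omega_j}^2\le C/\bar L$. If $m\ge k$, we take
$$
\zeta_{\mathcal V}=I_h\Big(1-\frac{\log_+(nm|x-\mathcal V|)}{\log m}\Big)_+ .
$$
If $k>m$, we take $\zeta_{\mathcal V}=q(1-\lambda_{\mathcal V})$, where $q$ is the average of the Gauss–Lobatto profiles $\ell_1,\ell_2,\ell_4,\dots$ of degree at most $k$. By (3.3), $\int_0^1tq'^2dt\le C/(1+\log k)$, and (4.3) gives the required energy bound.

On a black square with center $x_j$, define
$$
v=\psi(x_j)+\sum_{\mathcal V}\big(\psi(\mathcal V)-\psi(x_j)\big)\zeta_{\mathcal V},
$$
and set $v=0$ on $\partial\Omega$. These values are continuous at the vertices. On the boundary of a white square with center $x_j$, they differ from $\psi(x_j)$ by at most $C/n$. We extend them by the Lagrange element function of degree $k$ on $\mathcal S_h$ that equals $\psi(x_j)$ at all nodes inside the square. By an inverse estimate, its energy on the square is at most $C_{k,m}n^{-2}$, with $C_{k,m}$ independent of $n$.

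Then $v\in X$, and $u=\mathcal Hv$ satisfies
$$
a_h(u)\le C\alpha^*(1/\bar L+\varepsilon C_{k,m})\le C\alpha^*/\bar L
$$
for sufficiently small $\varepsilon$. Again $u=1$ on at least $cn^2$ edges, so (5.3) holds. We obtain $\sum_{i\ge0}a_h(u_i)\ge c\alpha_*\min\{L,\varepsilon n/\delta\}$. For large $n$, the minimum equals $L$. ∎

## 6. Degree-independent stability for virtual elements

We now prove Theorem 2.1(b) and (c). Fix $K$ and scale to $h=1$. For a corner $z$, let $r_z=|x-z|$, and put $r=\min_zr_z$.

### 6.1. Gauss–Lobatto values

Let $x_s=\cos\varphi_s$ and $\omega_s$, $0\le s\le k$, be the Gauss–Lobatto nodes and weights on $[-1,1]$. We use three classical facts [7, 28]:

- $\int_{-1}^1q^2\,dx\le\sum_s\omega_sq(x_s)^2$ for $q\in\mathbb P_k$;
- $\omega_s\le Ck^{-1}(1-x_s^2)^{1/2}$ for $0<s<k$;
- each interval of length $1/k$ contains at most $C$ of the $\varphi_s$.

For $g\in\mathbb B_k(\partial K)$, let $[g]^2$ be the sum of the squares of its nodal values on $\partial K$.

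**Lemma 6.1.** *For $g\in\mathbb B_k(\partial K)$, we have $c|g|_{1/2,K}^2\le[g]^2\le Ck\int_{\partial K}r^{-1/2}g^2$.*

*Proof.* By (3.3) and (4.3), the function $\sum_zg(z)\ell_k(1-\lambda_z)$ has energy at most $C[g]^2$. After subtracting it, we are left on each side with a polynomial $q$ that vanishes at $\pm1$ and has the same interior nodal values as $g$.

Expand $q$ in the functions $(1-x^2)P_p'$, $1\le p<k$. Orthogonality and the exactness of the quadrature give
$$
\int_{-1}^1q'^2\,dx\le k^2\int_{-1}^1\frac{q^2}{1-x^2}\,dx=k^2\sum_{0<s<k}\frac{\omega_s\,q(x_s)^2}{1-x_s^2}.
$$
Consider the map from the interior nodal values to the zero extension of $q$. It is bounded into $L^2(\partial K)$ for the weights $\omega_s$, and into $H^1(\partial K)$ for the weights $k^2\omega_s/(1-x_s^2)$. By interpolation, it is bounded into $H^{1/2}(\partial K)$ for the weights $k\omega_s(1-x_s^2)^{-1/2}\le C$. This proves the first inequality.

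For the second, let $Q(\varphi)=g(\cos\varphi)$ on a given side. Then
$$
Q(\varphi_s)^2\le C\int_{|\varphi-\varphi_s|<1/k}(kQ^2+k^{-1}Q'^2)\,d\varphi.
$$
Sum over $s$ and use $\|Q'\|_{L^2(0,2\pi)}\le k\|Q\|_{L^2(0,2\pi)}$. The result is bounded by $Ck\int_{-1}^1g^2(1-x^2)^{-1/2}dx$, and $1-x^2\ge cr$. ∎

### 6.2. The elliptic projector on convex polygons

In this subsection, $K$ is uniformly convex. We fix smooth radial cutoff functions $\chi_z$ with disjoint supports and derivatives bounded by $C$. They equal one on $B(z,c)$, and $K$ coincides with a sector on the support of each.

The next two lemmas are weighted estimates of the types due to Ditzian and Totik [12] and Kondrat'ev [22]. We prove them to have uniform constants.

**Lemma 6.2.** *For $f\in H^1(K)$, there is $q\in\mathbb P_{k-1}$ with $\|f-q\|_K\le Ck^{-1}(\|r^{1/2}\nabla f\|_K+\|f\|_K)$.*

*Proof.* Let $K$ have $n_K$ corners, and put $\theta_z=\lambda_z+\lambda_{x_K}/n_K$. These functions sum to one on $K$. Each $\theta_z$ vanishes on all sides not containing $z$, and hence at all other corners. Therefore $r_z\theta_z^2\le Cr$.

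By uniform convexity, $K$ lies in a rhombus $D$ of side length at most $C$ that has the same corner and angle at $z$. The zero extension $F$ of $\theta_zf$ belongs to $H^1(D)$. Use affine coordinates $(\xi,\eta)\in(0,1)^2$ on $D$ with origin $z$. The orthonormal Legendre coefficients of $F$ satisfy
$$
\sum_{i,j}(i^2+j^2)F_{ij}^2\le\iint\big(\xi(1-\xi)F_\xi^2+\eta(1-\eta)F_\eta^2\big)\le C\int_Dr_z|\nabla F|^2\le C\big(\|r^{1/2}\nabla f\|_K^2+\|f\|_K^2\big).
$$
Truncate the expansion to $i+j<k$ and sum over $z$. ∎

**Lemma 6.3.** *Let $f\in L^2(K)$ have mean zero. Let $\psi$ be the solution with mean zero of $-\Delta\psi=f$ in $K$, $\partial_n\psi=0$ on $\partial K$. Then*
$$
\|r^{1/2}D^2\psi\|_K+\|\psi\|_{H^1(K)}\le C\|r^{1/2}f\|_K .
$$

*Proof.* By the Hölder and Sobolev inequalities, $\|r^{-1/2}\psi\|_K\le C\|\psi\|_{H^1(K)}$. Testing the equation with $\psi$ therefore gives the $H^1$-bound.

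On a convex polygon, $\psi\in H^2(K)$, and $\|D^2v\|_K\le\|\Delta v\|_K$ for all $v\in H^2(K)$ with $\partial_nv=0$ [19, Sections 3.2.1 and 4.3.1]. The radial cutoffs preserve this boundary condition. Taking $v=(1-\sum_z\chi_z)\psi$ bounds the part away from the corners.

At a corner $z$ with angle $\Theta<\pi$, consider $Z=\chi_z\psi-\psi(z)$ on the infinite sector. In the polar coordinates $(e^t,\theta)$, write it as $Y(t,\theta)$. Then
$$
\int r_z|\Delta Z|^2dx=\iint e^{-t}|Y_{tt}+Y_{\theta\theta}|^2,\qquad
\int r_z|D^2Z|^2dx\le C\iint e^{-t}\big(|D^2Y|^2+|\nabla Y|^2\big).
$$
The function $Y$ is constant for large $t$. Moreover, $\psi\in H^2\subset C^{3/4}\cap W^{1,6}$. Hence $e^{-t/2}Y\in H^2(\mathbb R\times(0,\Theta))$.

Apply the Fourier transform in $t$ to $e^{-t/2}Y$, and expand in cosines in $\theta$. The operator $\partial_t^2+\partial_\theta^2$ becomes multiplication by $s^2-\nu^2$, where $\operatorname{Re}s=1/2$ and $\nu=j\pi/\Theta\in\{0\}\cup[1,\infty)$. For these values,
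$$
|s^2-\nu^2|\ge|s-\nu|^2\ge\tfrac15(|s|^2+\nu^2),\qquad|s|\ge\tfrac12 .
$$
Plancherel's theorem gives $\|r_z^{1/2}D^2Z\|\le C\|r_z^{1/2}\Delta Z\|\le C(\|r^{1/2}f\|_K+\|\psi\|_{H^1(K)})$. ∎

**Proposition 6.4.** *Let $k\ge2$, $v\in H^1(K)$, and $w=v-\Pi v$. Then*
$$
\int_{\partial K}r^{-1/2}w^2\le Ck^{-1}|v|_K^2 .
$$

*Proof.* We use the regularized Poincaré operator of Costabel and McIntosh [11],
$$
Rq(x)=\int\sigma(y)\int_0^1(x-y)\cdot q\big(y+t(x-y)\big)\,dt\,dy .
$$
Here $\sigma$ is a translate of a fixed smooth function of integral one, supported in $B(x_K,\gamma)$. The operator maps $\mathbb P_{k-1}^2$ into $\mathbb P_k$, satisfies $\nabla R\nabla\psi=\nabla\psi$, and is bounded from $L^2(K)^2$ to $H^1(K)$. Its norm is bounded independently of $K$, since we may extend $q$ by zero to $B(x_K,1)$ without changing $Rq$ on $K$.

Let $f\in L^2(K)$ have the mean $\bar f$, so that $|\bar f|\le C\|r^{1/2}f\|_K$. Let $\psi$ solve the problem of Lemma 6.3 for $f-\bar f$. Approximate $\nabla\psi$ by $q\in\mathbb P_{k-1}^2$ as in Lemma 6.2. Since $w$ has mean zero and $\nabla w\perp\nabla\mathbb P_k$,
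$$
\int_Kwf=\int_K\nabla w\cdot\nabla\psi=\int_K\nabla w\cdot\nabla R(\nabla\psi-q)\le Ck^{-1}|w|_K\,\|r^{1/2}f\|_K .
$$
As $r^{1/2}L^2(K)$ is dense in $L^2(K)$, it follows that
$$
\|r^{-1/2}w\|_K\le Ck^{-1}|w|_K.\tag{6.1}
$$

It remains to pass to the boundary. We apply the divergence theorem to two vector fields, first for smooth $w$ and then by density. The field $(x-z)r_z^{-3/2}\chi_zw^2$ has no boundary flux, and $\operatorname{div}((x-z)r_z^{-3/2})=\frac12r_z^{-3/2}$. This gives
$$
\int_Kr_z^{-3/2}w^2\le C\|r^{-1/2}w\|_K\|w\|_{H^1(K)} .
$$
Next, use the field $(x-x_K)r_z^{-1/2}w^2$. Since $(x-x_K)\cdot n\ge\gamma$ on $\partial K$,
$$
\int_{\partial K}r_z^{-1/2}w^2\le C\int_K\big(r_z^{-3/2}w^2+r_z^{-1/2}|w||\nabla w|\big)\le C\|r^{-1/2}w\|_K\|w\|_{H^1(K)} .
$$
Sum over $z$, and use (6.1) and $\|w\|_{H^1(K)}\le C|w|_K\le C|v|_K$. ∎

### 6.3. Proof of Theorem 2.1(b) and (c)

Let $v\in V_h^k(K)$ have the trace $g$. By Lemma 6.1 and $d_s\ge1$,
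$$
|g|_{1/2,K}\le|\Pi v|_K+C[g-\Pi v]\le Ca_K(v,v)^{1/2}.
$$
Thus $\alpha_*\ge c$ on every mesh satisfying (A1).

On a triangle, [4] provides $p\in\mathbb P_k$ with trace $g$ and $|p|_K\le C|g|_{1/2,K}$. The stabilization vanishes on $p$, so $\alpha^*\le C$. This proves (b).

For (c), let $v\in V_h^k(K)$ be the harmonic extension of $g$, and let $w=v-\Pi v$. If $k=1$, the corner values of $w$ sum to zero, and Lemma 4.3 gives $[w]\le C|v|_K$. If $k\ge2$, the same bound follows from Lemma 6.1 and Proposition 6.4.

For $k\ge2$, the squares of the moments of $w$ sum to at most $C\|w\|_K^2\le C|v|_K^2$. For an orthonormal basis, this is Bessel's inequality. For scaled monomials, it follows from the Cauchy–Schwarz inequality and a geometric series, because each point of a convex set lies within $2/3$ of the diameter from the centroid. Altogether,
$$
a_K(v,v)\le C(\max_sd_s)\,|v|_K^2=C(\max_sd_s)\,|g|_{1/2,K}^2 .\qquad∎
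$$

## 7. Comparison with numerical results

We report no new computations, but the additive structure is visible in the published data. Table 1 of [1] treats $\mathbb P_k$ elements with one layer of overlap on a fixed mesh. Its GDSW entries give the following values.

| Subdomains | $4\times4$ | $8\times8$ | $16\times16$ | $32\times32$ |
|---|---|---|---|---|
| $\kappa$ for $k=1$ | 26.01 | 17.44 | 12.53 | 8.93 |
| Increase of $\kappa$ from $k=7$ to $k=9$ | 1.13 | 1.27 | 1.19 | 1.16 |

The ratio $H/\delta$ changes by a factor of eight across the table, while the increase with $k$ stays nearly constant. This is consistent with the sum (1.2). If the product (1.1) described the true behavior, the increase would grow at least in proportion to $H/\delta$.

## 8. Conclusion

Under (A1)–(A3), the overlap and the logarithm contribute additively to the GDSW and RGDSW condition numbers for the Poisson problem. The resulting bound has the exact order on uniform decompositions into squares. With coefficient jumps and edges of length comparable to $H$, GDSW retains the additive bound, while RGDSW can lose a logarithm.

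For VEM, the constants are independent of $k$ for the d-recipe on triangles and for the dofi-dofi stabilization on uniformly convex polygons. For the d-recipe on other polygons, and for nonconvex elements or hanging nodes, Theorem 4.1 applies with the factor $\alpha$. We have not shown that this factor is bounded in $k$ in those cases.

## References

1. T. Bevilacqua, A. Klawonn, M. Lanser, and A. Wasiak, *Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D*, arXiv:2610.18502, 2026.
2. T. Bevilacqua, A. Klawonn, M. Lanser, and A. Wasiak, *Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 3D*, arXiv:2611.03447, 2026.
3. B. Ahmad, A. Alsaedi, F. Brezzi, L. D. Marini, and A. Russo, *Equivalent projectors for virtual element methods*, Comput. Math. Appl., 66 (2013).
4. I. Babuška, A. Craig, J. Mandel, and J. Pitkäranta, *Efficient preconditioning for the p-version finite element method in two dimensions*, SIAM J. Numer. Anal., 28 (1991).
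5. L. Beirão da Veiga, F. Brezzi, A. Cangiani, G. Manzini, L. D. Marini, and A. Russo, *Basic principles of virtual element methods*, Math. Models Methods Appl. Sci., 23 (2013).
6. L. Beirão da Veiga, A. Chernov, L. Mascotto, and A. Russo, *Exponential convergence of the hp virtual element method in presence of corner singularities*, Numer. Math., 138 (2018).
7. C. Bernardi and Y. Maday, *Spectral methods*, in Handbook of Numerical Analysis, Vol. V, North-Holland, 1997.
8. S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000).
9. S. C. Brenner and L.-Y. Sung, *Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions*, Math. Comp., 69 (2000).
10. J. G. Calvo, *An overlapping Schwarz method for virtual element discretizations in two dimensions*, Comput. Math. Appl., 77 (2019).
11. M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z., 265 (2010).
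12. Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, 1987.
13. C. R. Dohrmann, A. Klawonn, and O. B. Widlund, *Domain decomposition for less regular subdomains: overlapping Schwarz in two dimensions*, SIAM J. Numer. Anal., 46 (2008).
14. C. R. Dohrmann, A. Klawonn, and O. B. Widlund, *A family of energy minimizing coarse spaces for overlapping Schwarz preconditioners*, in Domain Decomposition Methods in Science and Engineering XVII, Springer, 2008.
15. C. R. Dohrmann and O. B. Widlund, *An alternative coarse space for irregular subdomains and an overlapping Schwarz algorithm for scalar elliptic problems in the plane*, SIAM J. Numer. Anal., 50 (2012).
16. C. R. Dohrmann and O. B. Widlund, *On the design of small coarse spaces for domain decomposition algorithms*, SIAM J. Sci. Comput., 39 (2017).
17. M. Dryja and O. B. Widlund, *Domain decomposition algorithms with small overlap*, SIAM J. Sci. Comput., 15 (1994).
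18. T. Eibner and J. M. Melenk, *A local error analysis of the boundary-concentrated hp-FEM*, IMA J. Numer. Anal., 26 (2006).
19. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
20. P. Hajłasz, *Sobolev inequalities, truncation method, and John domains*, in Papers on Analysis, University of Jyväskylä, 2001.
21. A. Klawonn, O. Rheinbach, and O. B. Widlund, *An analysis of a FETI-DP algorithm on irregular subdomains in the plane*, SIAM J. Numer. Anal., 46 (2008).
22. V. A. Kondrat'ev, *Boundary value problems for elliptic equations in domains with conical or angular points*, Trans. Moscow Math. Soc., 16 (1967).
23. S. Li and W. Zheng, *Owner-selected bubble transforms and coefficient-robust Schwarz preconditioners for variable-degree hp finite elements*, arXiv:2606.03141, 2026.
24. L. Mascotto, *Ill-conditioning in the virtual element method: stabilizations and bases*, Numer. Methods Partial Differential Equations, 34 (2018).
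25. L. F. Pavarino, *Additive Schwarz methods for the p-version finite element method*, Numer. Math., 66 (1994).
26. Yu. G. Reshetnyak, *Integral representations of differentiable functions in domains with nonsmooth boundary*, Siberian Math. J., 21 (1980).
27. J. Schöberl, J. M. Melenk, C. Pechstein, and S. Zaglmayr, *Additive Schwarz preconditioning for p-version triangular and tetrahedral finite elements*, IMA J. Numer. Anal., 28 (2008).
28. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
29. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
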